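# A Short Convergence Proof for Newton Methods for Doubly Entropic Wasserstein Barycenters

Claude

*Autonomous unpublished manuscript*

## Abstract

Pan, Dai, Yang, Wang, Li and Yan proposed an exact and a sparse Newton method for the fixed-support doubly entropic Wasserstein barycenter problem. They proved that both converge globally, with a local quadratic rate. We give a short, self-contained proof of these results. The main observation is that the Hessian can lose curvature only where the gradient is large. The Newton matrix, which is shifted by the gradient norm, therefore has an explicit positive lower bound at every point. The proof needs no coercivity argument, no compact sublevel set and no third derivatives. It gives convergence constants that do not depend on the starting point, and it removes a dimension factor from the Hessian approximation bound.

## 1 Introduction

A Wasserstein barycenter is an average of probability measures with respect to transport cost [1]. For inputs $\mu_1,\dots,\mu_K\in\Delta_m$ and a barycenter supported on $n$ given points, the doubly entropic model of Chizat [3] reads

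$$
\min_{v\in\Delta_n}\ \sum_{k=1}^K w_k\,\mathrm{OT}_{k,\eta}(v,\mu_k)+\tau\,\mathrm{KL}(v,\pi). \tag{1}
$$

Here $w\in\Delta_K$, $\pi\in\Delta_n$ and $\eta,\tau>0$. For a cost matrix $C_k\in\mathbb R_+^{n\times m}$, the value $\mathrm{OT}_{k,\eta}(v,\mu_k)$ is the minimum of $\langle C_k,X\rangle+\eta\,\mathrm{KL}(X,v\mu_k^\top)$ over couplings $X$ of $v$ and $\mu_k$.

Building on sparse Newton methods for optimal transport [10, 14], Pan et al. [9] solve the dual of (1) by an exact Newton method (NWB) and a sparse one (SNWB). Their main result is global convergence with a local quadratic rate [9, Theorems 5.2 and 5.3]. To prove it, they show that the objective is coercive, bound the spectrum of the sparsified Hessian, and make that bound uniform on a compact sublevel set. A block-matrix computation controls the sparsification error, and a third-derivative computation controls the variation of the Hessian.

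The related analyses [10, 12] also use compact sublevel sets. General results on Newton's method with a gradient-norm shift either assume a bounded solution set or a local error bound [8, 11], or tune the shift in place of a line search [4, 13].

Our proof rests on one inequality. Let $g$ and $H$ be the gradient and Hessian of the dual objective, and let $D\ge1$ bound the costs. At every dual point, on the subspace that contains the iterates,

$$
H+\|g\|I\ \succeq\ \frac{e^{-2D/\eta}}{\eta}\,\min_{k,j}w_k[\mu_k]_j\;I .
$$

The reason is that the Hessian degenerates only if some target point receives almost no mass, and the missing mass is an entry of the gradient. We therefore never need to locate the iterates, or to know beforehand that a minimizer exists.

Several ingredients come from earlier work. The variance formula for the Hessian appears in [3, proof of Proposition 2.6] and, in an equivalent form, in [9]. Comparing the rows of a scaled positive matrix is classical in the study of Sinkhorn's algorithm [5]. Guo [6, Lemma E.1] uses an entrywise bound of the same kind to bound curvature at an optimal plan. In semi-discrete transport, Kitagawa, Mérigot and Thibert [7] bound curvature through the cell masses. Their line search is designed to keep those masses positive and to contract the gradient. The two-phase analysis of Newton's method is standard [2, Section 9.5.3]. What we add is the row comparison at arbitrary dual points, together with the observation that the shift compensates for the resulting loss.

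**Contributions.**

- **Uniform curvature:** We bound the Newton matrices of NWB and SNWB from below by a constant that depends only on the input data.
- **One perturbation estimate:** A single bound on variances gives both the Lipschitz continuity of the Hessian and the sparsification error. The latter improves [9, Theorem 4.2] by a factor $n$.
- **Convergence:** We derive Theorems 5.2 and 5.3 of [9], and an explicit iteration bound, from one lemma about a single step. All proofs are in Appendix B and use only calculus and linear algebra.

**Notation.** The probability simplex in $\mathbb R^n$ is $\Delta_n$. A vector $x\in\mathbb R^{mK}$ has blocks $x_k\in\mathbb R^m$ with entries $[x_k]_j$. The $i$-th row of a matrix $Q$ is $Q_{i\cdot}$. We write $\|\cdot\|$ for the Euclidean and spectral norms. For a probability vector $p$,

$$
\operatorname{Var}_p(z):=\sum_jp_j\big(z_j-\langle p,z\rangle\big)^2=\sum_jp_jz_j^2-\langle p,z\rangle^2\ \in\ [0,\|z\|_\infty^2].
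$$

## 2 Background

This section recalls the dual problem and fixes the constants. As in [9], all entries of $w$, $\pi$ and $\mu_k$ are positive. The dual of (1) is the minimization over $\beta\in\mathbb R^{mK}$ of

$$
\mathcal L(\beta):=-\sum_kw_k\langle\beta_k,\mu_k\rangle+\tau\log\sum_i\pi_ie^{-\Phi_i/\tau}, \tag{2}
$$

where

$$
\Phi:=\sum_kw_k\alpha_k,\qquad[\alpha_k]_i:=-\eta\log\sum_j[\mu_k]_j\,e^{([\beta_k]_j-[C_k]_{ij})/\eta}.
$$

Each $\beta$ determines a vector $v\in\Delta_n$ and row-stochastic matrices $P=(P_1,\dots,P_K)$, all with positive entries:

$$
v_i:=\frac{\pi_ie^{-\Phi_i/\tau}}{\sum_l\pi_le^{-\Phi_l/\tau}},\qquad
[P_k]_{ij}:=\frac{[\mu_k]_j\,e^{([\beta_k]_j-[C_k]_{ij})/\eta}}{\sum_l[\mu_k]_l\,e^{([\beta_k]_l-[C_k]_{il})/\eta}}. \tag{3}
$$

The algorithms start in the subspace

$$
\mathcal V:=\{x\in\mathbb R^{mK}\mid \mathbf 1^\top x_k=0\text{ for all }k\},
$$

whose orthogonal complement consists of the block-wise constant vectors. We set

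$$
D:=\max\Big\{1,\max_{k,i,j}[C_k]_{ij}\Big\},\quad
\kappa:=\frac{e^{-2D/\eta}}{\eta},\quad
a:=\min_{k,j}w_k[\mu_k]_j,\quad
L:=\Big(\frac1\eta+\frac1\tau\Big)\max_kw_k .
$$

Since $D\ge1$, we have $\kappa\le1$.

## 3 The Exact Newton Method

Section 3.1 expresses the Hessian through variances. Section 3.2 recalls NWB and states the curvature bound.

### 3.1 Gradient and Hessian

For $u\in\Delta_n$ and row-stochastic $n\times m$ matrices $Q=(Q_1,\dots,Q_K)$, let $\mathcal H(u,Q)$ be the symmetric matrix with blocks

$$
\mathcal H(u,Q)_{kr}:=\frac{w_kw_r}{\tau}Q_k^\top\big(\operatorname{diag}(u)-uu^\top\big)Q_r+\mathbf 1_{\{k=r\}}\frac{w_k}{\eta}\big(\operatorname{diag}(Q_k^\top u)-Q_k^\top\operatorname{diag}(u)Q_k\big).
$$

This is the block formula of [9] with its arguments left free. Its quadratic form is

$$
x^\top\mathcal H(u,Q)x=\frac1\tau\operatorname{Var}_u(y)+\frac1\eta\sum_{k,i}w_ku_i\operatorname{Var}_{[Q_k]_{i\cdot}}(x_k),\qquad y:=\sum_kw_kQ_kx_k. \tag{4}
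$$

Write $g=g(\beta):=\nabla\mathcal L(\beta)$ and $H=H(\beta):=\nabla^2\mathcal L(\beta)$.

**Proposition 3.1.**

*(i) For every $\beta$, we have $\mathcal L(\beta)\ge-D$, $\;g_k=w_k(P_k^\top v-\mu_k)$ and $H=\mathcal H(v,P)$. In particular, $g\in\mathcal V$ and $\|g\|\le2$.*

*(ii) Every matrix $\mathcal H(u,Q)$ satisfies $0\preceq\mathcal H(u,Q)\preceq LI$, vanishes on $\mathcal V^\perp$, and maps $\mathcal V$ into itself. For $x\in\mathcal V$,*

$$
x^\top\mathcal H(u,Q)x\ \ge\ \sum_{k,i}u_i\Big(\frac{w_k}{\eta}\min_j[Q_k]_{ij}\Big)\|x_k\|^2. \tag{5}
$$

By (5), $H$ is positive definite on $\mathcal V$. Hence $\mathcal L$ is strictly convex on $\mathcal V$.

### 3.2 The Algorithm and Its Curvature

Fix Armijo parameters $\sigma,c\in(0,1)$ and a starting point $\beta^0\in\mathcal V$. A superscript $t$ denotes evaluation at $\beta^t$. With $B:=H+\|g\|I$, NWB performs the iteration

$$
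d^t=-(B^t)^{-1}g^t,\qquad\beta^{t+1}=\beta^t+s^td^t, \tag{6}
$$

where $s^t$ is the largest $s\in\{1,c,c^2,\dots\}$ such that

$$
\mathcal L(\beta^t+sd^t)\le\mathcal L(\beta^t)+\sigma s\langle g^t,d^t\rangle. \tag{7}
$$

If $g^t=0$, we set $d^t=0$, so that $s^t=1$ and the sequence stays constant.

The next result is the key to the analysis.

**Proposition 3.2.** *For every $\beta\in\mathbb R^{mK}$ and every $x\in\mathcal V$,*

$$
x^\top\big(H+\|g\|I\big)x\ \ge\ \kappa a\,\|x\|^2 .
$$

## 4 The Sparse Newton Method

Section 4.1 bounds the error caused by sparsification, and Section 4.2 recalls SNWB.

### 4.1 Sparsification Strategy

Given $\rho\ge0$, the matrix $P_{k,\rho}$ is obtained from $P_k$ by deleting the entries smaller than $\rho$ and renormalizing each row. One row $i^\star\in\arg\max_iv_i$ is left intact. The rule in [9] is undefined for a row that loses all its entries, and we allow any probability vector in that case. The sparsified Hessian is

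$$
H_\rho:=\mathcal H\big(v,(P_{1,\rho},\dots,P_{K,\rho})\big),\qquad H_0=H .
$$

The terms with $i=i^\star$ in (5) show that $H_\rho$ is positive definite on $\mathcal V$. Thus $\ker(H_\rho)^\perp=\mathcal V$, so $\mathcal V$ is exactly the subspace in which the theorems of [9] are stated.

Thresholding $P$ and moving $\beta$ both perturb the arguments of $\mathcal H$. One estimate therefore covers both.

**Proposition 4.1.** *For all pairs $(u,Q)$ and $(u',Q')$ as in Section 3.1,*

$$
\|\mathcal H(u,Q)-\mathcal H(u',Q')\|\le4L\Big(\|u-u'\|_1+\max_{k,i}\big\|[Q_k-Q_k']_{i\cdot}\big\|_1\Big).
$$

**Theorem 4.2.** *Let $L_H:=4L(1/\eta+1/\tau)$. For all $\rho\ge0$ and all $\beta,\beta'$,*

$$
\|H-H_\rho\|\le8mL\rho,\qquad\|H(\beta)-H(\beta')\|\le L_H\|\beta-\beta'\| .
$$

For comparison, the bound in [9, Theorem 4.2] is $8mnL\rho$.

### 4.2 The Algorithm

SNWB is the iteration (6)–(7) with

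$$
B:=H_\rho+\|g\|I,\qquad\rho:=C_\rho\|g\|, \tag{8}
$$

where $C_\rho>0$ is a fixed parameter. The choice $C_\rho=0$ gives NWB. From now on, $B$ is defined by (8) with an arbitrary $C_\rho\ge0$.

## 5 Theoretical Analysis

We treat the two methods together. Define

$$
E:=8mLC_\rho,\qquad\lambda:=\frac{\kappa a}{1+E},\qquad A:=\frac{1+E}{\lambda}+\frac{L_H}{\lambda^2}.
$$

None of these constants depends on $\beta^0$. We begin with a description of one step from an arbitrary point.

**Lemma 5.1.** *Let $d$ be the search direction at a point $\beta$, and let $s\in(0,1]$.*

*(i) We have $d\in\mathcal V$ and $\|d\|\le\|g\|/\lambda$.*

*(ii) The Armijo condition (7) holds whenever $s(1+A\|g\|)\le2(1-\sigma)$.*

*(iii) We have $\|g(\beta+sd)\|\le(1-s+sA\|g\|)\,\|g\|$.*

Part (ii) bounds the step sizes from below, which forces the gradient to zero. Parts (i) and (iii) then show that the path of the iterates has finite length.

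**Theorem 5.2.** *The function $\mathcal L$ has a unique minimizer $\beta^\star$ on $\mathcal V=\ker(H_\rho)^\perp$. For all $\sigma,c\in(0,1)$ and $\beta^0\in\mathcal V$, the iterates of NWB and SNWB stay in $\mathcal V$ and satisfy $\|g^t\|\to0$ and $\beta^t\to\beta^\star$.*

The local rate follows from the same lemma with $s=1$.

**Theorem 5.3.** *Let $\sigma\in(0,1/2)$, and put $\epsilon:=(1/2-\sigma)/A$ and $M:=2AL^2/\lambda$. Suppose that $\|g^{t_0}\|\le\epsilon$, which holds in particular if $\|\beta^{t_0}-\beta^\star\|\le\epsilon/L$. Then, for all $t\ge t_0$,*

$$
s^t=1\qquad\text{and}\qquad\|\beta^{t+1}-\beta^\star\|\le M\|\beta^t-\beta^\star\|^2 .
$$

The proof also bounds the time needed to reach this phase.

**Proposition 5.4.** *In the setting of Theorem 5.3, the first index $T$ with $\|g^T\|\le\epsilon$ satisfies*

$$
T\le\frac{(L+2)(1+A)A^2\,\big(\mathcal L(\beta^0)+D\big)}{c\,\sigma(1-\sigma)(1/2-\sigma)^2}.
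$$

To compare this with [9, Proposition 5.4], consider NWB with $\eta\le1$, $\eta=O(\tau)$ and $w_k=\Theta(1/K)$. Following the proof there, treat the smallest input mass, the initial gap (here $\mathcal L(\beta^0)+D$) and the Armijo parameters as constants. Then

$$
1/\lambda=O(K\eta e^{2D/\eta}),\qquad L_H=O\big(1/(K\eta^2)\big),\qquad A=O(Ke^{4D/\eta}).
$$

Since $L+2=O(1/\eta)$, we obtain $T=O(K^3\eta^{-1}e^{12D/\eta})$. This recovers the bound of [9], with $12D$ in place of its unspecified constant $\Delta$.

The table shows what replaces each part of the original argument.

| Step in [9] | Here |
|---|---|
| Kernel and spectrum (Theorems B.1, B.2) | Proposition 3.1, by the same idea |
| Coercivity and compactness (Lemmas B.5, B.6) | Not needed, by Proposition 3.2 |
| Block-norm estimates (Lemmas B.3, B.4) and third derivatives (Lemma B.8) | One variance estimate, Proposition 4.1 |
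| Two line-search analyses (Lemmas B.7, B.9) and an expansion at $\beta^\star$ | One step estimate, Lemma 5.1 |

## 6 Conclusion

In [9], the shift $\|g\|I$ is introduced for numerical stability. We showed that it also makes the Newton matrix uniformly positive definite on $\mathcal V$, because the gradient records the mass whose absence flattens the objective. Together with one perturbation bound, this reduces the convergence theory of both methods to an estimate for a single step.

## A Limitations

As in the analysis of [9], we assume that the linear systems in (6) are solved exactly. Our constants are exponential in $1/\eta$, as are those in [9], and we have not optimized them.

Positivity of the $\mu_k$, also used in [9, Lemma B.5], is necessary for uniqueness. If $[\mu_k]_j=0$, then $\mathcal L$ does not depend on $[\beta_k]_j$.

## B Proofs of Theoretical Results

For $x\in\mathbb R^{mK}$, put $S:=\sum_kw_k\|x_k\|_\infty^2$. With $y$ as in (4), the Cauchy–Schwarz inequality and the definition of $L$ give

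$$
\|y\|_\infty\le\sum_kw_k\|x_k\|_\infty\le\sqrt S\le\|x\|,\qquad\Big(\frac1\eta+\frac1\tau\Big)S\le L\|x\|^2. \tag{9}
$$

### B.1 Proof of Proposition 3.1

(i) Jensen's inequality gives $-[\alpha_k]_i\ge\langle\beta_k,\mu_k\rangle-D$. Inserting this in (2) yields $\mathcal L\ge-D$.

Let a dot denote differentiation in the direction $x$, and let $y=\sum_kw_kP_kx_k$. Then $\dot\alpha_k=-P_kx_k$ and $\dot\Phi=-y$, so (3) gives

$$
\dot v_i=\frac{v_i}{\tau}\big(y_i-\langle v,y\rangle\big),\qquad[\dot P_k]_{ij}=\frac{[P_k]_{ij}}{\eta}\big([x_k]_j-[P_kx_k]_i\big). \tag{10}
$$

From (2), $\dot{\mathcal L}=\langle v,y\rangle-\sum_kw_k\langle\mu_k,x_k\rangle$, which is the gradient formula. Differentiating again gives $\ddot{\mathcal L}=\langle\dot v,y\rangle+\sum_kw_k\langle v,\dot P_kx_k\rangle$. By (10), this equals (4) at $(u,Q)=(v,P)$. Finally, $g_k/w_k$ is a difference of two probability vectors, so $g\in\mathcal V$ and $\|g\|\le\|g\|_1\le2$.

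(ii) By (9), the form (4) lies between $0$ and $L\|x\|^2$. If $x$ is block-wise constant, every variance in (4) is zero. The positive semidefinite matrix $\mathcal H(u,Q)$ therefore vanishes on $\mathcal V^\perp$, and by symmetry it preserves $\mathcal V$. If $\mathbf 1^\top z=0$, then

$$
\operatorname{Var}_p(z)\ge(\min_jp_j)\,\big\|z-\langle p,z\rangle\mathbf 1\big\|^2\ge(\min_jp_j)\,\|z\|^2 .
$$

Applying this to the second term of (4) proves (5). ∎

### B.2 Proof of Proposition 3.2

In formula (3) for $[P_k]_{ij}$, replacing $i$ by $i'$ changes the numerator and the denominator each by a factor of at most $e^{D/\eta}$. Hence $[P_k]_{ij}\ge e^{-2D/\eta}[P_k]_{i'j}$. Averaging over $i'$ with weights $v_{i'}$ and using the gradient formula gives

$$
\frac{w_k}{\eta}[P_k]_{ij}\ \ge\ \kappa\,w_k[P_k^\top v]_j\ =\ \kappa\big(w_k[\mu_k]_j+[g_k]_j\big)\ \ge\ \kappa a-\|g\|,
$$

where the last step uses $\kappa\le1$. Now (5) yields $x^\top Hx\ge(\kappa a-\|g\|)\|x\|^2$ for $x\in\mathcal V$. ∎

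### B.3 Proofs of Proposition 4.1 and Theorem 4.2

*Proof of Proposition 4.1.* Suppose that $\|z\|_\infty,\|z'\|_\infty\le R$. Changing first $p$ and then $z$ in $\sum_jp_jz_j^2-\langle p,z\rangle^2$ gives

$$
|\operatorname{Var}_p(z)-\operatorname{Var}_{p'}(z')|\le3R^2\|p-p'\|_1+4R\|z-z'\|_\infty .
$$

Let $\delta_1:=\|u-u'\|_1$ and $\delta_2:=\max_{k,i}\|[Q_k-Q'_k]_{i\cdot}\|_1$, and replace $(u,Q)$ by $(u',Q')$ in (4). By (9), the vector $y$ moves by at most $\delta_2\sqrt S$ in $\ell_\infty$. Thus $\operatorname{Var}_u(y)$ changes by at most $(3\delta_1+4\delta_2)S$, and the sum over $k,i$ changes by at most $(\delta_1+3\delta_2)S$. The whole form changes by at most $4L(\delta_1+\delta_2)\|x\|^2$. Both matrices are symmetric, so the claim follows. ∎

*Proof of Theorem 4.2.* Thresholding deletes a mass $\theta\le m\rho$ from a row, and renormalizing adds the same mass back. The row therefore moves by at most $2\theta\le2m\rho$ in $\ell_1$. This also holds if the whole row is deleted, since then $\theta=1$. Proposition 4.1 gives the first bound.

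A mean absolute deviation is at most the standard deviation. So (10) and (9) give $\|\dot v\|_1\le\|x\|/\tau$ and $\|[\dot P_k]_{i\cdot}\|_1\le\|x\|/\eta$. Integrating from $\beta$ to $\beta'$ with $x=\beta'-\beta$ and applying Proposition 4.1 gives the second bound. ∎

### B.4 Proof of Lemma 5.1

The case $g=0$ is trivial, so assume $g\ne0$.

(i) We have $B\succeq\|g\|I$, and Theorem 4.2 gives $\|H-H_\rho\|\le E\|g\|$. For a unit vector $x\in\mathcal V$, Proposition 3.2 then yields

$$
\kappa a\ \le\ x^\top Bx+E\|g\|\ \le\ (1+E)\,x^\top Bx .
$$

Thus $B\succeq\lambda I$ on $\mathcal V$. Since $B$ preserves $\mathcal V$ and $g\in\mathcal V$, part (i) follows.

By (i) and Theorem 4.2, for all $\xi\in[0,1]$,

$$
\|H(\beta+\xi d)-B\|\le L_H\|d\|+(1+E)\|g\|\le\lambda A\|g\|. \tag{11}
$$

(ii) Put $q:=-\langle g,d\rangle=d^\top Bd\ge\lambda\|d\|^2$. Taylor's formula and (11) give

$$
\mathcal L(\beta+sd)-\mathcal L(\beta)\le-sq+\frac{s^2}{2}\big(1+A\|g\|\big)q .
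$$

Under the stated condition, the right side is at most $-\sigma sq$.

(iii) Since $Bd=-g$,

$$
g(\beta+sd)=(1-s)g+\int_0^s\big(H(\beta+\xi d)-B\big)d\;\mathrm d\xi .
$$

By (11) and (i), the integral has norm at most $sA\|g\|^2$. ∎

### B.5 Proofs of Theorems 5.2 and 5.3 and Proposition 5.4

*Proof of Theorem 5.2.* The iterates stay in $\mathcal V$ by Lemma 5.1(i). Since $\|g^t\|\le2$, Lemma 5.1(ii) shows that (7) holds for every $0<s\le(1-\sigma)/(1+A)$. Hence backtracking stops with $s^t\ge c(1-\sigma)/(1+A)$. Also, $B^t\preceq(L+2)I$ implies $-\langle g^t,d^t\rangle\ge\|g^t\|^2/(L+2)$. Summing (7) and using $\mathcal L\ge-D$, we obtain

$$
\sum_{t\ge0}\|g^t\|^2\le\frac{(L+2)(1+A)\big(\mathcal L(\beta^0)+D\big)}{c\,\sigma(1-\sigma)}. \tag{12}
$$

In particular, $g^t\to0$.

Once $A\|g^t\|\le1/2$, Lemma 5.1(iii) gives $\|g^{t+1}\|\le(1-s^t/2)\|g^t\|$. From then on, the gradient norms are nonincreasing and

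$$
\|\beta^{t+1}-\beta^t\|\le\frac{s^t\|g^t\|}{\lambda}\le\frac2\lambda\big(\|g^t\|-\|g^{t+1}\|\big).
$$

The right side telescopes. So $\beta^t$ converges to some $\beta^\star\in\mathcal V$, and

$$
\|\beta^t-\beta^\star\|\le\frac2\lambda\|g^t\|\qquad\text{whenever }A\|g^t\|\le\tfrac12. \tag{13}
$$

By continuity, $g(\beta^\star)=0$. Since $\mathcal L$ is strictly convex on $\mathcal V$, the point $\beta^\star$ is its unique minimizer there. ∎

*Proof of Theorem 5.3.* From $0\preceq H\preceq LI$ and $g(\beta^\star)=0$, we have $\|g^t\|\le L\|\beta^t-\beta^\star\|$. In particular, $\|\beta^{t_0}-\beta^\star\|\le\epsilon/L$ implies $\|g^{t_0}\|\le\epsilon$.

Since $A\epsilon\le1/2$, the monotonicity just shown gives $\|g^t\|\le\epsilon$ for all $t\ge t_0$. Since $1+A\epsilon\le2(1-\sigma)$, Lemma 5.1(ii) gives $s^t=1$. Then (13) and Lemma 5.1(iii) yield

$$
\|\beta^{t+1}-\beta^\star\|\le\frac2\lambda\|g^{t+1}\|\le\frac{2A}{\lambda}\|g^t\|^2\le M\|\beta^t-\beta^\star\|^2 .
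$$

∎

*Proof of Proposition 5.4.* Each of the first $T$ terms in (12) exceeds $\epsilon^2=(1/2-\sigma)^2/A^2$. Dividing (12) by $\epsilon^2$ gives the bound. ∎
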